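# The Stopping Tax: An Iterated-Logarithm Limit on Calibration Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration audit can be weakened without falsifying or hiding a single label. It is enough to decide when each confidence bin stops being sampled. The verification tax of Wang (2026) rests on the histogram estimator, whose error with $m$ labels, $B$ bins and error rate $\varepsilon$ is $O(\sqrt{\varepsilon B/m})$. With fixed sample sizes, polynomial approximation improves such bounds by a logarithmic factor. We determine how much improvement is possible when the audited party controls the sample sizes. With $s=\min\{B,m\varepsilon/B\}$, the minimax error for the binned expected calibration error is

$$\Theta\left(\sqrt{\frac{\varepsilon B}{m\,\log\log s}}\right).$$

If on average at most a fraction $\kappa\ge1/s$ of the bins miss a planned quota, $\log\log s$ is replaced by $\log\log s+\log(1/\kappa)$. The lower bound uses early stopping to make an exponentially small discrepancy doubly exponentially small. The upper bound uses incomplete U-statistics whose lags shrink doubly exponentially.

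## 1 Introduction

Optional stopping biases a sample mean but leaves a centered sum a martingale. The histogram estimator of expected calibration error (ECE) is built from such sums, so its guarantee survives any stopping rule. Estimators that improve on it rely on cancellation among large polynomial terms, and stopping disturbs that cancellation.

Wang (2026, Theorem 3) derives an upper bound for ECE from the histogram's error $\sqrt{\varepsilon B/m}$, and conjectures that the resulting rate has no logarithmic correction. In the white-noise model to which that paper reduces passive auditing, a logarithmic improvement is already known (Lepski et al., 1999). But the paper also allows confidence levels to be selected adaptively (its Theorem 12). This raises a different question: how far can the histogram be improved when someone other than the auditor does the selecting?

For this problem, martingale bounds give no improvement, while lower bounds for fixed sample sizes leave room for a logarithm. We close the gap, and find that neither end is correct.

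**Surprise 1: Early stopping erases the logarithm** (§3). A developer who knows its own calibration gaps can limit every auditor to an effective sample size of $O(m\log\log s)$. When $B^2\ge m\varepsilon$, the two cases in our construction produce audit logs with exactly the same distribution.

**Surprise 2: An iterated logarithm survives** (§4). One explicit estimator attains effective sample size $\Omega(m\log\log s)$ against every selection rule, without knowing the rule.

**Surprise 3: Compliance must be nearly perfect** (§5). Requiring all but a fraction $\kappa$ of the bins to meet a quota adds only $\log(1/\kappa)$ to the gain.

**Concrete scale.** Leaving a fraction $(\log s)^{-10}$ of the bins unfinished is, up to constants, as damaging as having no sampling plan. A gain of order $\log s$ requires this fraction to be polynomially small in $s$.

## 2 The Stopping Tax

**Setup.** Fix $\varepsilon\in(0,1/2]$ and $B$ bins. Bin $b$ has a known mean confidence $p_b$, with $q_b=1-p_b\in[\varepsilon/2,\varepsilon]$. Its calibration gap $\Delta_b$ is unknown, and its true error rate $q_b-\Delta_b$ lies in $[0,2\varepsilon]$.

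In round $t=1,\dots,m$, a *selector* names a bin $b_t$ and a fresh item from that bin is labeled. We write $Y_t=1$ if the model is correct and $Y_t=0$ otherwise. Formally, there is a filtration such that $b_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and

$$\Pr(Y_t=1\mid\mathcal F_{t-1})=p_{b_t}+\Delta_{b_t}.$$

The selector may use $\Delta$, past labels and private randomness. The auditor sees every pair $(b_t,Y_t)$ but not the selection rule. If bin $b$ receives $n_b$ labels, the target is Wang's binned error

$$\mathrm{ECE}_B=\sum_b\frac{n_b}{m}|\Delta_b|.$$

Assume that the quota $\nu=m/B$ is an integer. A bin is *short* if $n_b<\nu$. A selector is *$\kappa$-compliant* for $\Delta$ if the expected number of short bins is at most $\kappa B$. Every selector is $1$-compliant. Define

$$R^*(\kappa)=\inf_{\widehat{\mathrm{ECE}}}\ \sup_{\Delta,\ \kappa\text{-compliant selector}}\mathbb E\,\big|\widehat{\mathrm{ECE}}-\mathrm{ECE}_B\big|,$$

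where estimators may be randomized. Throughout, $c$ and $C$ denote positive universal constants, and $s=\min\{B,\nu\varepsilon\}$.

The histogram estimator is $m^{-1}\sum_b|\sum_{t:b_t=b}(Y_t-p_b)|$. The martingales $\sum_{t:b_t=b}(Y_t-p_b-\Delta_b)$ have total variance at most $2\varepsilon m$. By Cauchy–Schwarz, its risk is at most $\sqrt{2\varepsilon B/m}$ for every selector.

**Theorem 1 (Stopping Tax).** *There is a universal $s_0$ such that, for $s\ge s_0$ and $\kappa\in[1/s,1]$,*

$$c\sqrt{\frac{\varepsilon B}{m\,\Gamma}}\le R^*(\kappa)\le C\sqrt{\frac{\varepsilon B}{m\,\Gamma}},\qquad \Gamma=\log\log s+\log\frac1\kappa .$$

*Proof.* Appendix B derives the lower bound from Theorem 3. For the upper bound, use the better of the estimators in Theorems 4 and 5. ∎

**Corollary 2 (Lipschitz Calibration).** *Suppose the $p_b$ form an equally spaced grid from $1-\varepsilon$ to $1-\varepsilon/2$, and $B\le c(L^2m\varepsilon/\Gamma)^{1/3}$. Then Theorem 1 remains true when the gaps must satisfy $|\Delta_b-\Delta_{b'}|\le L|p_b-p_{b'}|$.*

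The proof is also in Appendix B.

## 3 Surprise 1: Early Stopping Erases the Logarithm

The lower bound comes from a construction for one bin. A *stopped coin* consists of a mean $\theta$ and a randomized stopping time $N$ for i.i.d. signs $X_1,X_2,\ldots\in\{\pm1\}$ of mean $\theta$. Its *record* is $(X_1,\dots,X_N)$. A *population* is a probability distribution over stopped coins.

**Theorem 3 (Twin Populations).** *Let $d$ be a sufficiently large integer and $n\ge16d$. Put $a=\sqrt{d/n}$ and $\zeta=\exp(-(3/2)^d)$. There are two populations, indexed by $0$ and $1$, such that:*

1. *Every member has $|\theta|\le a$, $N\le n$ and $\Pr(N<n)\le3e^{-d}$.*
2. *$\mathbb E_1|\theta|-\mathbb E_0|\theta|\ge ca/d$.*
3. *The two laws of the record are within total variation $\zeta$. They are equal if $n\le1/\zeta$.*

*Proof sketch.* Start with two priors that share $O(d)$ moments. Their likelihood-weighted moments then differ by $e^{-\Omega(d)}$. Each new sign perturbs the $j$-th difference in proportion to the $(j+1)$-st. We add decoy coins and adjust their stopping probabilities to cancel these perturbations after a short delay. If the $(j+1)$-st difference is at most $v$, the $j$-th can be held below $v^{3/2}$. Doing this for $d$ moments gives the double exponential. The complete proof is in Appendix A. ∎

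Moment matching alone bounds the total variation by $e^{-\Theta(d)}$, so hiding the difference across $B$ bins calls for $d\asymp\log B$. With stopping, $d\asymp\log\log B$ is enough.

## 4 Surprise 2: An Iterated Logarithm Survives

**Theorem 4 (Estimation Under Arbitrary Stopping).** *For $s\ge s_0$,*

$$R^*(1)\le C\sqrt{\frac{\varepsilon B}{m\log\log s}}.$$

*Proof sketch.* Approximate the absolute value by a polynomial of degree $d$. To estimate $N\theta^{j+1}$, multiply each observation by a moving average of the earlier terms used for $N\theta^j$. The error is a martingale plus boundary terms from the last averaging windows. Only the boundary terms can be biased by stopping.

Shortening a window reduces its boundary term but makes the next power noisier, so the next window must be shorter still. The variance grows doubly exponentially in $d$, which permits $d\asymp\log\log s$. The complete proof is in Appendix C. ∎

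## 5 Surprise 3: Compliance Must Be Nearly Perfect

**Theorem 5 (Value of a Quota).** *For $s\ge s_0$ and $\kappa\in[1/s,1]$,*

$$R^*(\kappa)\le C\sqrt{\frac{\varepsilon B}{m\log(2/\kappa)}}.$$

*Proof sketch.* Apply a fixed-sample polynomial estimator to the bins that meet their quota. Selecting those bins costs a relative error of $\sqrt\kappa\,e^{O(d)}$, which permits $d\asymp\log(1/\kappa)$. The complete proof is in Appendix D. ∎

The populations in Theorem 3 stop early with probability only $O(e^{-d})$. This is why no estimator can do better than the sum of the gains in Theorems 4 and 5.

## 6 Related Work

**Calibration estimation.** The binned target, the rare-error scaling and the selection protocol follow Wang (2026). Kumar et al. (2019) study debiased estimation for predictors with finitely many outputs. Lee et al. (2023) give optimal calibration tests. Both assume i.i.d. data.

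**Nonsmooth functionals.** Approximation-based estimators and moment-matched priors for the $L_1$ norm go back to Lepski et al. (1999); see also Han et al. (2020). Cai and Low (2011) show that the average absolute value of $B$ unit-variance Gaussian means has minimax squared error of order $1/\log B$. Valiant and Valiant (2011) and Jiao et al. (2018) obtain the corresponding gain for discrete distributions. These are the closest results to ours. Our starting priors, our use of a pilot sample, and the fixed-sample estimator in Appendix D follow this literature. To our knowledge, the decoy construction, the hierarchy of lags and the resulting rate are new.

**Adaptively collected data.** Shin et al. (2019) study the bias that stopping induces in sample means. Lin et al. (2023) study the cost of adaptivity in linear models. Using hidden information to steer an observer's beliefs is a theme of Aumann and Maschler (1995), and nonidentifiability under dependent censoring goes back to Tsiatis (1975). We also use discordant pairs (McNemar, 1947) and incomplete U-statistics (Blom, 1976).

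## 7 Conclusion

When an informed party controls the bin counts, the best estimator improves the histogram's guarantee by a factor of order $\sqrt{\log\log s}$. Reporting every label does not preserve the logarithmic gain available under a fixed design. The auditor must also enforce the sample sizes.

**Limitations and open problems.** The constants, including $s_0$, are large, so these are statements about rates rather than numerical floors for current benchmarks. The results concern binned ECE and do not determine the logarithmic factor in the passive Lipschitz problem. Our lower bound uses a selector that knows the gaps. We do not determine the rate for selectors that see only past labels.

# Appendix

## A Full Proof of Theorem 3 (Twin Populations)

We use the following published fact. For every even $K\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to degree $K$ and

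$$\int|x|\,d(\pi_1-\pi_0)\ge c/K.$$

This is Lemma 1 of Cai and Low (2011), combined with Bernstein's (1914) lower bound for polynomial approximation of $|x|$. Take $K=200d$.

**Step 1: The populations.** Put $x_i=-1+2i/d$ for $0\le i\le d$. Population $\omega\in\{0,1\}$ is an equal mixture of two kinds of coin:

- A *regular* coin has $\theta=ax$, with $x\sim\pi_\omega$.
- A *decoy* has $\theta=ax_i$, with $i$ uniform.

This gives property 2.

We will define a stopping time $\tau\le n$ that depends only on the signs. Regular coins stop at $\tau$. Decoy $i$ draws an independent uniform $U\in[0,1]$. It stops at the first $k<\tau$ with $U>\sigma_i^\omega(k)$, or at $\tau$ if there is none, where

$$\sigma_i^1(k)=1-e^{-d}k/n,\qquad \sigma_i^0(k)=\sigma_i^1(k)+h_i(k).$$

Here $h_i(k)$ will be a function of $X_1,\dots,X_k$ satisfying

$$h_i(0)=0,\qquad |h_i(k)-h_i(k-1)|\le e^{-d}/n\quad(1\le k<\tau).\tag{1}$$

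Thus, for $k<\tau$, $\sigma_i^\omega(k)$ is nonincreasing and lies in $[1-2e^{-d},1]$. It equals the probability that $N>k$ given the signs.

**Step 2: Moment discrepancies.** Let $\mathbb Q$ be the law of fair signs. The likelihood ratio of mean $ax$ against $\mathbb Q$ is $L_k(x)=\prod_{t\le k}(1+axX_t)$. For $0\le j\le d+1$, define

$$F_j(k)=\int x^jL_k(x)\,d(\pi_1-\pi_0),\qquad D_j(k)=\frac1{d+1}\sum_i h_i(k)x_i^jL_k(x_i),$$

and $Z_j=F_j-D_j$. All of these vanish at $k=0$. For $j\le d$,

$$Z_j(k)=Z_j(k-1)+I_j(k)-u_j(k),\qquad I_j(k)=aX_kZ_{j+1}(k-1),$$

where

$$u_j(k)=\frac1{d+1}\sum_i\big(h_i(k)-h_i(k-1)\big)x_i^jL_k(x_i).\tag{2}$$

Since $L_k(x_i)>0$, (2) is an invertible Vandermonde system. We may therefore prescribe $u_0(k),\dots,u_d(k)$ and let (2) define $h(k)$ recursively.

**Step 3: The correction rule.** Set

$$v_{d+1}=e^{-72d},\qquad v_j=v_{j+1}^{3/2}\quad(1\le j\le d),\qquad v_0=\sqrt{v_1}.$$

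Then $v_1=\zeta^{72d}$, and $v_j\le v_d=e^{-108d}$ for all $0\le j\le d$. Put $I_j(k)=0$ for $k\le0$. Prescribe $u_0\equiv0$ and, for $1\le j\le d$,

$$u_j(k)=\frac1{w_j}\sum_{i=0}^{w_j-1}I_j(k-i),\qquad w_j=\lceil nv_j\rceil.$$

Summing the recursion gives

$$Z_0(k)=\sum_{t\le k}I_0(t),\qquad Z_j(k)=\frac1{w_j}\sum_{r=1}^{w_j-1}\ \sum_{i=0}^{r-1}I_j(k-i)\quad(1\le j\le d).\tag{3}$$

In particular, $Z_j\equiv0$ if $w_j=1$.

Write $S_k=\sum_{t\le k}X_t$. Let $\tau$ be the first $k$ at which either $k=n$ or one of the following fails:

$$a|S_k|\le3d,\qquad |Z_j(k)|\le v_j,\qquad |u_j(k)|\le e^{-9d}/n\qquad(0\le j\le d).\tag{4}$$

**Step 4: Bounds up to $\tau$.** For $k\le\tau$ we have $a|S_k|\le4d$. Also $a\le1/4$, and $|\log(1+z)-z|\le|z|^2$ for complex $|z|\le1/2$. Hence

$$|L_k(x)|\le e^{12d}\quad(x\in\mathbb C,\ |x|\le2),\qquad e^{-5d}\le L_k(x)\le e^{5d}\quad(x\in[-1,1]).\tag{5}$$

The absolute coefficients of the $i$-th Lagrange polynomial for the nodes $x_0,\dots,x_d$ sum to at most

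$$\frac{2^d}{(2/d)^d\,i!\,(d-i)!}\le(2e)^d.$$

Solving (2) therefore gives

$$|h_i(k)-h_i(k-1)|\le(d+1)e^{5d}(2e)^d\max_j|u_j(k)|\le e^{8d}\max_j|u_j(k)|.$$

Together with (4), this proves (1).

Next, apply Cauchy's coefficient estimate to $x^jL_k(x)$ on $|x|=2$. Terms of degree at most $K$ integrate to zero against $\pi_1-\pi_0$, so

$$|F_j(k)|\le2^{d+2-K}e^{12d}\le v_d\qquad(j\le d+1,\ k\le\tau).$$

Thus $|D_j(k)|\le2v_d$ for $j\le d$ and $k<\tau$. The monic polynomial $\prod_i(x-x_i)$ vanishes at every node, and its absolute coefficients sum to at most $2^{d+1}$. It follows that $|D_{d+1}(k)|\le2^{d+2}v_d$, and hence

$$|Z_{d+1}(k)|\le(1+2^{d+2})v_d\le v_{d+1}\qquad(k<\tau).$$

Combining this with (4) yields

$$|I_j(k)|\le av_{j+1}\qquad(0\le j\le d,\ k\le\tau).\tag{6}$$

**Step 5: Early stopping is rare.** Fix $j$, and write $v=v_{j+1}$ and $\lambda=v^{-1/8}/(5\sqrt d)$. Under $\mathbb Q$, the variables $I_j(k)\mathbf 1\{k\le\tau\}$ are martingale differences bounded by $av$.

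Suppose $j\ge1$. Cut $\{1,\dots,n\}$ into at most $2/v_j$ consecutive blocks of length $w_j$, the last possibly shorter. By the maximal Azuma–Hoeffding inequality, all partial sums from the start of a block have absolute value at most $\lambda av\sqrt{w_j}$, except with probability $2e^{-\lambda^2/2}$ per block.

Outside these exceptions, every sum over an interval of length at most $w_j$ has absolute value at most $3\lambda av\sqrt{w_j}$. Since $w_j\ge nv^{3/2}$, for $k\le\tau$ we get

$$|u_j(k)|\le\frac{3\lambda\sqrt d\,v^{1/4}}n\le\frac{v^{1/8}}n\le\frac{e^{-9d}}n.$$

If $w_j=1$, then $Z_j=0$. Otherwise $w_j\le2nv^{3/2}$, and (3) gives

$$|Z_j(k)|\le3\sqrt2\,\lambda\sqrt d\,v^{7/4}\le v^{13/8}\le v_j.$$

For $j=0$, use a single block of length $n$. This gives $|Z_0(k)|\le\lambda\sqrt d\,v_1\le v_0$.

For each $j$, the exceptional probability is at most

$$4v^{-3/2}\exp\big(-v^{-1/4}/(50d)\big)\le e^{-72d},$$

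because $v\le e^{-72d}$ and $d$ is large. The exceptional events are determined by the signs up to $\tau$. By (5), under any mean $|\theta|\le a$, their union has probability at most $(d+1)e^{-67d}$.

The only other way to have $\tau<n$ is $a|S_k|>3d$ for some $k$. This forces $|S_k-k\theta|>2\sqrt{dn}$, which has probability at most $2e^{-2d}$ by the maximal Hoeffding inequality. Hence $\Pr(\tau<n)\le e^{-d}$. A decoy stops before $\tau$ with probability at most $2e^{-d}$. This proves property 1.

**Step 6: Comparing the records.** Fix a sign string of length $k\ge1$ along which $\tau\ge k$. Consider the probability that the signs begin with this string and $N\ge k$. Its value in population 1 minus its value in population 0 is

$$2^{-k-1}\Big(F_0(k)-\frac1{d+1}\sum_ih_i(k-1)L_k(x_i)\Big)=2^{-k-1}Z_0(k),$$

where we used $u_0(k)=0$.

If $\tau>k$, the corresponding difference for $N>k$ is also $2^{-k-1}Z_0(k)$. So the string is equally likely to be the complete record in the two populations. Only records ending at $\tau$ contribute to the total variation. By (3) and (6), it equals

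$$\tfrac14\,\mathbb E_{\mathbb Q}|Z_0(\tau)|\le\tfrac14av_1\sqrt n=\tfrac14\sqrt d\,\zeta^{72d}\le\zeta.$$

If $n\le1/\zeta$, then $w_1=1$. In that case $Z_1\equiv0$, so $Z_0\equiv0$ and the laws coincide. ∎

## B Full Proof of the Lower Bound in Theorem 1 and of Corollary 2

**Step 1: Parameters.** Apply Theorem 3 with

$$d=\lceil3\log\log s+\log(4/\kappa)\rceil,\qquad n=\lceil4\nu\varepsilon\rceil.$$

Then $d\asymp\Gamma$ and $d=O(\log s)$. For large $s$ we have $n\ge16d$. We also have $\zeta\le s^{-2}$, since $3\log(3/2)>1$.

**Step 2: Embedding the coins.** In world $\omega$, assign to each bin $b<B$ an independent member of population $\omega$, and set $\Delta_b=q_b\theta_b$. Set $\Delta_B=0$.

Mark each round in a bin $b<B$ as *active* independently with probability $2q_b$. An inactive round has $Y=1$. An active round uses the coin's next sign $X$ and has $Y=(1+X)/2$. The conditional error probability is $q_b(1-\theta_b)=q_b-\Delta_b\in[0,2\varepsilon]$, as required. A selector that knows $\Delta$ can generate these marks itself, from their conditional law given the labels.

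The selector visits bins $1,\dots,B-1$ in order. It leaves a bin when that bin has $\nu$ labels or its coin's record ends, whichever comes first. All remaining rounds go to bin $B$, which is never short.

A bin can be short only if $N<n$, or if at least $n$ of its first $\nu$ marks are active. The mean number of active marks is at most $n/2$. By Chernoff's bound, the bin is short with probability at most

$$3e^{-d}+e^{-n/6}\le4e^{-d}\le\kappa.$$

This holds for every assignment of members, so every selector in the construction is $\kappa$-compliant.

**Step 3: The audit logs are close.** In both worlds, the log is the same randomized function of $B-1$ independent records. If $s=B$, the total variation between the logs is at most $B\zeta\le1/B$. If $s=\nu\varepsilon$, then $n\le s^2\le1/\zeta$, and the logs have the same law. In either case the total variation is at most $0.1$.

**Step 4: The targets are separated.** In each world,

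$$T=m\,\mathrm{ECE}_B=\sum_{b<B}n_bq_b|\theta_b|$$

is a sum of independent terms in $[0,\nu\varepsilon a]$. Its means in the two worlds differ by

$$g\ge(B-1)\frac{\nu\varepsilon}2\,a\Big(\frac cd-4e^{-d}\Big)\ge\frac{c'm\varepsilon a}d.$$

Its standard deviation is at most $\sqrt B\,\nu\varepsilon a$. Since $d=O(\log B)$, Chebyshev's inequality puts $T$ within $g/4$ of its mean with probability at least $0.9$.

Compare any estimator of $T$ with the midpoint of the two means. In one world it falls on the wrong side with probability at least $0.45$. There it errs by at least $g/4$ with probability at least $0.35$. Therefore

$$R^*(\kappa)\ge\frac{cg}m\ge\frac{c'\varepsilon}{\sqrt{dn}}\ge c''\sqrt{\frac{\varepsilon B}{m\Gamma}}.$$

**Step 5: The Lipschitz constraint.** On the grid of Corollary 2, adjacent confidences differ by at least $\varepsilon/(2B)$, and $|\Delta_b|\le\varepsilon a$. The Lipschitz constant is thus at most

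$$4Ba\le2\sqrt{B^3d/(m\varepsilon)}\le L.$$

So the lower bound holds in the restricted class. Restricting the class preserves the upper bound. ∎

## C Full Proof of Theorem 4 (Estimation Under Arbitrary Stopping)

**Step 1: Reduction to signs.** In each round the auditor draws an independent $Y_t'\sim\mathrm{Bern}(p_{b_t})$. It keeps the sign $Y_t-Y_t'$ whenever this is nonzero. In bin $b$, a round is kept with probability

$$\chi_b=(p_b+\Delta_b)q_b+(q_b-\Delta_b)p_b\le3\varepsilon.$$

Given the past and the fact that it is kept, the sign has mean $\theta_b=\Delta_b/\chi_b$.

The sum of $|\theta_{b_t}|$ over kept rounds differs from $m\,\mathrm{ECE}_B$ by a martingale of variance at most $3m\varepsilon$. Let $n$ be the power of two in $[3\nu\varepsilon,6\nu\varepsilon)$, and discard all signs after the first $Bn$. The number of kept rounds is at most $3m\varepsilon$ plus a martingale of variance at most $3m\varepsilon$. So the expected number discarded is at most $\sqrt{3m\varepsilon}$.

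Let $N_b$ count the remaining signs of bin $b$, and put $d=\lfloor\frac12\log\log s\rfloor$. Since $d\le B$, it suffices to estimate $\sum_bN_b|\theta_b|$ with expected error $CB\sqrt{n/d}$.

**Step 2: Segments and epochs.** Cut the signs of each bin into consecutive *segments* of length $n$. At most $2B$ segments are begun. For the analysis, complete unfinished segments with extra signs after the audit ends.

Given the past when a segment begins, its $n$ signs are i.i.d. with the mean $\theta$ of its bin. Indeed, they are drawn at increasing predictable times, and each has conditional mean $\theta$.

Let $\ell_0$ be the power of two in $(n/(2d),n/d]$. The first $\ell_0$ signs of a segment form its *prefix*. For $\ell=\ell_0,2\ell_0,\dots,n/2$, signs $\ell+1,\dots,2\ell$ form an *epoch*. The epoch's *pilot* $\hat\theta$ is the mean of the first $\ell$ signs. In a completed segment, an epoch is independent of its pilot.

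**Step 3: The polynomial and the pilot.** Let $P(x)=\sum_{j\le d}c_jx^j$ be the truncation at degree $d$ of the Chebyshev series

$$|x|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}T_{2k}(x).$$

Summing the tail gives $|P(x)-|x||\le1/d$ on $[-1,1]$. The Chebyshev recurrence gives $\sum_j|c_j|\le2\cdot3^d$.

For a pilot of length $\ell$, put $a=8\sqrt{d/\ell}$ and $y=1+|\theta|/a$. Let $A$ be the event $|\hat\theta|\le a/2$. Then

$$\Pr(A)\,y^{2d}\le4^d,\qquad \Pr(A)\,\big|aP(\theta/a)-|\theta|\big|\le\frac ad,\qquad \Pr(A^c,\ \hat\theta\theta<0)\le e^{-8d-\ell\theta^2/2}.\tag{7}$$

The first two bounds are immediate when $|\theta|\le a$. When $x=|\theta|/a>1$, they follow from Hoeffding's bound $\Pr(A)\le e^{-8dx^2}$, together with $y\le e^x$ and $|P(x)-x|\le3^{d+1}x^d$. The third is Hoeffding's bound for a deviation of $|\theta|+a/2$. These bounds hold for all integers $d,\ell\ge1$.

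**Step 4: Estimating powers at any stopping point.** Relabel the signs of an epoch as $X_1,\dots,X_\ell$. Let $r$ be a power of two with $r^{3^d}\le\ell$, to be chosen in Step 5. For $1\le j\le d$, put

$$r_j=r^{3^{j-1}},\qquad w_j=\ell/r_j.$$

Start with $H_0\equiv1$ and $G_0(N)=N$, and define

$$G_j(N)=\sum_{k=1}^NX_kH_{j-1}(k),\qquad H_j(k)=\frac{G_j(k-1)-G_j(k-1-w_j)}{w_j},$$

where $G_j=0$ at nonpositive arguments. Each $H_j(k)$ depends only on signs before $k$. Telescoping gives

$$\sum_{k=1}^NH_j(k)=G_j(N)-Z_j(N),\qquad Z_j(N)=\frac1{w_j}\sum_{i=1}^{w_j}\big(G_j(N)-G_j(N-i)\big).$$

Write $X_k=(X_k-\theta)+\theta$ and induct on $j$. For every $N\le\ell$, this gives the pathwise identity

$$G_j(N)=N\theta^j+\sum_{k=1}^N(X_k-\theta)\sum_{i=1}^j\theta^{j-i}H_{i-1}(k)-\sum_{i=1}^{j-1}\theta^{j-i}Z_i(N).\tag{8}$$

Let $\alpha_j=\max_k\|H_j(k)\|_4$. By the Burkholder and Minkowski inequalities, the oscillation of $G_j$ on a fixed interval of length $2w_j$ has $L^4$ norm at most

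$$C_0\big(\sqrt{w_j}+|\theta|w_j\big)\alpha_{j-1}\le C_0\,w_j\,ay\sqrt{r_j}\,\alpha_{j-1},$$

where $C_0\ge1$ is universal and we used $a\ge\ell^{-1/2}$. Dividing by $w_j$ and iterating gives

$$\alpha_j\le(C_0ay)^j\,r^{(3^j-1)/4}.$$

Every window of length $w_j$ lies in one of $r_j$ fixed intervals of length $2w_j$. Taking a maximum over these intervals costs a factor $r_j^{1/4}$ in $L^4$. Hence

$$\Big\|\max_{N\le\ell}|Z_j(N)|\Big\|_4\le\ell\,r_j^{-1/4}\,C_0ay\,\alpha_{j-1}\le\ell\,(C_0ay)^j\,r^{-1/4}.$$

Now sum (8) with weights $c_ja^{1-j}$, using $|\theta|\le ay$. We obtain

$$\sum_{j=0}^dc_ja^{1-j}G_j(N)=N\,aP(\theta/a)+\sum_{k=1}^N(X_k-\theta)W_k+\rho(N),\tag{9}$$

where $W_k$ is predictable and, with $C_1=12C_0$,

$$\|W_k\|_2\le(C_1y)^d\,r^{3^d/4},\qquad \mathbb E\max_{N\le\ell}|\rho(N)|\le a\ell\,(C_1y)^d\,r^{-1/4}.\tag{10}$$

**Step 5: The estimator.** Let $r$ be the least power of two that is at least $(4C_1)^{4d}$. Since $\log r=O(d)$ and $3^d\le(\log s)^{0.55}$, for large $s$ we have

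$$r^{3^d}\le\sqrt s\le\ell_0.$$

Add the following contributions, using observed signs only:

- For a prefix, use the absolute value of the sum of its signs.
- For an epoch with $N\ge1$ observed signs where $A$ fails, use $\operatorname{sign}(\hat\theta)\sum_{k\le N}X_k$.
- For an epoch with $N\ge1$ observed signs where $A$ holds, use the left side of (9).

**Step 6: The error.** An epoch's contribution equals $N|\theta|$, plus a sum $\sum_{k\le N}(X_k-\theta)\widetilde W_k$, plus a remainder. Here $\widetilde W_k=W_k$ on $A$, and $\widetilde W_k=\operatorname{sign}(\hat\theta)$ otherwise.

We bound the absolute remainder by its maximum over all $N$ in the completed epoch. This bound does not depend on the selector. The first inequality in (7) implies $\Pr(A)y^d\le2^d$. By (7) and (10), the expected maximum is at most

$$\frac{a\ell}d+a\ell\,(2C_1)^dr^{-1/4}+2\ell|\theta|e^{-8d-\ell\theta^2/2}\le C\sqrt{\ell/d}.$$

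By Doob's inequality, a prefix has expected error at most $2\sqrt{\ell_0}$. The epoch lengths are geometric and there are at most $2B$ segments. All prefix errors and remainders therefore total at most $CB\sqrt{n/d}$ in expectation.

Finally, arrange the terms $(X_k-\theta)\widetilde W_k$ in the order in which their signs were observed. They are martingale differences. In a completed segment, (7) and (10) give

$$\mathbb E\widetilde W_k^2\le1+(2C_1)^{2d}r^{3^d/2}\le1+r^{3^d}\le2\sqrt s.$$

Including unobserved signs only increases $\sum\widetilde W_k^2$. So the martingale has second moment at most $4Bn\sqrt s$. Its expected absolute value is at most $2B^{3/4}\sqrt n\le CB\sqrt{n/d}$. ∎

## D Full Proof of Theorem 5 (Value of a Quota)

**Step 1: A fixed-sample statistic.** For integers $J\ge0$ and $d\ge1$, we construct a statistic $V$ of $J$ i.i.d. signs of mean $\theta$ such that

$$\big|\mathbb EV-J|\theta|\big|\le C\big(\sqrt{J/d}+\sqrt d\big),\qquad \mathbb E\big(V-J|\theta|\big)^2\le e^{Cd}J.\tag{11}$$

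If $J<2d$, take the absolute value of the sum.

Otherwise, use the first $\ell=\lfloor J/2\rfloor$ signs as a pilot, with $a,y,A,P$ as in Step 3 of Appendix C. On $A^c$, let $V$ be $J\operatorname{sign}(\hat\theta)$ times the mean of the next $\ell$ signs. On $A$, form $d$ disjoint blocks of size $\lfloor\ell/d\rfloor$ from those signs. Let $\Pi_j$ be the product of the first $j$ block means, and set

$$V=J\sum_{j=0}^dc_ja^{1-j}\Pi_j.$$

Then $\mathbb E\Pi_j=\theta^j$ and $\|\Pi_j\|_2\le(|\theta|+\sqrt{2d/\ell})^j\le(ay)^j$. By (7), the absolute bias is at most

$$Ja/d+2J|\theta|e^{-8d-\ell\theta^2/2},$$

and the mean squared error is at most

$$J^2a^2\,9^{d+1}4^d+J^2/\ell+4J^2\theta^2e^{-\ell\theta^2/2}.$$

These give (11).

**Step 2: Completing the quotas.** Put $n=\nu\varepsilon$. For the analysis, extend every short bin to $\nu$ labels. Let $Y_{b,i}$ be the $i$-th label of bin $b$.

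The variables $Y_{b,i}$, for $i\le\nu$, are independent with laws $\mathrm{Bern}(p_b+\Delta_b)$. To see this, take positive functions $f_{b,i}$ of mean one under these laws. The product of the $f_{b,i}(Y_{b,i})$, accumulated in the order of play, is a martingale and so has mean one.

Apply the sign reduction of Appendix C to these labels. Bin $b$ yields $J_b\sim\mathrm{Bin}(\nu,\chi_b)$ signs, which are i.i.d. given $J_b$. Let $V_b$ be their statistic from Step 1. The $V_b$ are independent. Since $\mathbb EJ_b\le3n$ and $|\theta_b|\,\mathbb EJ_b=\nu|\Delta_b|$, there is a universal $C_2\ge1$ such that

$$\big|\mathbb EV_b-\nu|\Delta_b|\big|\le C\big(\sqrt{n/d}+\sqrt d\big),\qquad \mathbb E\big(V_b-\nu|\Delta_b|\big)^2\le e^{C_2d}n.$$

**Step 3: The estimator and its error.** Use $V_b$ for the first $\nu$ labels of each bin that meets its quota. Use the histogram for all other observed labels. The expected error in estimating $m\,\mathrm{ECE}_B$ has four parts.

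1. The sum $\sum_b(V_b-\nu|\Delta_b|)$ over all bins, including extended ones, contributes at most $CB(\sqrt{n/d}+\sqrt d)+\sqrt{Be^{C_2d}n}$.
2. Removing the short bins from this sum costs at most $\sqrt{\kappa B}\sqrt{Be^{C_2d}n}$, by Cauchy–Schwarz.
3. The histogram on short bins costs at most $\sqrt{\kappa B}\sqrt{8Bn}$, by Cauchy–Schwarz and Doob's inequality.
4. The expected number of labels beyond the quotas is at most $\kappa m$, and whether a label is of this kind is predictable. The martingale bound of §2 gives a cost of at most $\sqrt{2\varepsilon B\kappa m}$.

Take $d=\lfloor\log(1/\kappa)/(2C_2)\rfloor$. If $d=0$, then $\kappa$ is bounded below and the histogram alone proves the theorem.

Otherwise we have $e^{C_2d}\le\kappa^{-1/2}$, $1/B\le\kappa$ and $d^2\le(\log s)^2\le n$. The four parts total at most

$$CB\sqrt n\,\big(d^{-1/2}+\kappa^{1/4}\big)\le\frac{C'B\sqrt n}{\sqrt{\log(2/\kappa)}}.$$

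Dividing by $m$ proves the theorem. ∎
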